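# When the variable importances of Extra-Trees converge to Shapley values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease Impurity (MDI) importances of a tree ensemble are known to be Shapley values when the inputs are categorical, the splits are multiway and the split variable is drawn blindly. Both binary splits and competition among $K>1$ candidate variables have been regarded as obstacles to this identity. We show that it can hold in spite of both, as the large-sample limit of the Extra-Trees algorithm.

Consider a fixed number of possibly dependent inputs with Gaussian marginals and a smooth positive copula density, together with any fixed number of noise variables. Let the regression function be generic and smooth on the quantile scale, and the residuals sub-Gaussian. If the depth grows with the sample size within a stated range, the importances converge to the Shapley values **for every $K$**. Masking effects therefore vanish in the limit.

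For $K=1$ we need neither smoothness nor genericity, and we cover correlated Gaussian inputs. We also obtain the limit after power transformations of these inputs, which reveals a bias due to their tails. The results are asymptotic, and convergence should be expected to be very slow.

## 1 Motivation

Forests of randomized trees (Breiman, 2001; Geurts et al., 2006) are often fitted in order to rank variables. To interpret the ranking, one needs to know which property of the data distribution the scores estimate.

Louppe et al. (2013) answered this question for totally randomized trees. The MDI importance of a variable is then a weighted sum of its conditional mutual informations with the output, and Sutera et al. (2021) recognized this sum as a Shapley value. The result assumes categorical inputs, splits that exhaust a variable at once, a single candidate variable per node, and exact knowledge of the distribution. Louppe et al. left binary splits and continuous inputs as open directions.

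Later work suggested that the formula belongs to this idealized setting. Binary splits on categorical variables lead to other quantities (Louppe, 2014; Sutera, 2019). With $K>1$ candidates, strong variables mask weaker ones, and the importances are no longer a function of the underlying cooperative game (Sutera et al., 2021).

For continuous inputs, the explicit limits we know of concern CART splits, mostly in additive models with independent inputs (Scornet, 2023; Li and Melikechi, 2026; Soonaye et al., 2026). In these models no information has to be shared between variables. Scornet also gives examples with interactions or dependence in which equally good trees have different importances. Other work quantifies the importance given to noise (Li et al., 2019; Durst et al., 2026). Bénard et al. (2022) estimate Shapley values consistently from a modified forest, through a separate procedure.

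We determine the limit of the importances computed by Extra-Trees from a sample, allowing both dependence and interactions. Under the smoothness and genericity conditions of Section 4, Gaussian marginals give exactly the formula of Louppe et al., whatever $K$ is (Theorem 2). The reason is that cut-points are drawn over the range of the sample, which grows without bound. This forces a typical branch to process the variables one at a time, in an order that does not depend on the output.

Section 2 fixes the framework. Sections 3 and 4 treat $K=1$ and general $K$. Section 5 considers fully developed trees, and Section 6 gives two examples. Proofs are in the appendices.

## 2 Background

### 2.1 Extra-Trees

We observe $N$ independent copies of $(X_1,\dots,X_p,Y)$ and index the inputs by $V=\{1,\dots,p\}$. The inputs in $W=\{1,\dots,r\}$ have a joint density. The other $p-r\ge0$ inputs are *noise variables*: they have continuous distribution functions and are jointly independent of $(X_W,Y)$.

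Each tree is grown on the whole sample. At a node $t$ holding at least two observations, the algorithm proceeds as follows.

1. It draws $K$ candidate variables without replacement.
2. For each candidate, it draws one cut-point uniformly in the *range* of that variable, the interval between its smallest and largest values in $t$.
3. It applies the candidate split with the largest impurity decrease $\Delta i(t)$.

The impurity $i$ is the variance in regression, where we assume $EY^2<\infty$. In classification it is the Gini index or the Shannon entropy. Splitting a pure node changes no importance, so we do not stop at pure nodes.

### 2.2 Variable importances

If $N_t$ observations reach node $t$, the MDI importance in an ensemble of $N_T$ trees is

$$Imp(X_j)=\frac1{N_T}\sum_T\ \sum_{t\in T\text{ split on }X_j}\frac{N_t}{N}\,\Delta i(t).\tag{1}$$

For $B\subseteq V$, let $v(B)=i(Y)-i(Y|X_B)$ be the mean impurity removed by observing $X_B$. Put $G(Y;X_j|B)=v(B\cup\{j\})-v(B)$. For the entropy, this is $I(Y;X_j|X_B)$. The formula of Louppe et al. (2013) is

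$$Sh_j=\sum_{k=0}^{p-1}\frac1{\binom pk(p-k)}\sum_{\substack{B\subseteq V\setminus\{j\}\\ |B|=k}}G(Y;X_j|B).\tag{2}$$

For the variance, these are the unnormalized Shapley effects of Owen (2014).

More generally, let $\Pi$ be a random ordering of $W$ with law $\nu$, and let $B_j(\Pi)$ be the set of predecessors of $j$. The *random-order value* (Weber, 1988) is

$$\phi_j(\nu)=E\,G(Y;X_j|B_j(\Pi))$$

for $j\in W$, and zero for noise variables. These values add up to $v(V)$. The uniform law gives (2).

By *asymptotic conditions* we mean the following. The distribution, $p$ and $K$ are fixed, $N\to\infty$, and $N_T\to\infty$ at any speed. The maximal depth $q_N$ satisfies, for some $\epsilon>0$,

$$\sqrt{2\ln N}\le q_N\le(1-\epsilon)\log_2N.\tag{3}$$

## 3 Importances derived from totally randomized binary trees

When $K=1$, the output can be arbitrary.

**Theorem 1.** *Let $X_j=\operatorname{sign}(U_j)|U_j|^{\gamma_j}$ for $j\in W$, with $\gamma_j>0$. Assume that the density of $U$ lies between $ce^{-C|u|^2}$ and $Ce^{-c|u|^2}$ for some $c,C>0$. For $K=1$ and in asymptotic conditions,*

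$$Imp(X_j)\to\phi_j(\nu_\gamma)\quad\text{in probability},$$

*where $\nu_\gamma$ sorts the variables by increasing $\gamma_j$ and breaks ties uniformly at random. In particular, the limit is $Sh_j$ when the $\gamma_j$ are all equal.*

*Proof.* See Appendix B.

Thus, for nondegenerate Gaussian inputs with any correlations, totally randomized binary trees estimate (2).

The theorem also identifies a bias. A variable with heavier tails than all the others is credited only with what it adds to them. A variable with lighter tails than all the others receives its whole marginal contribution. Each of the $r!$ orderings can be produced by increasing transformations of the inputs, although such transformations leave $v$ unchanged.

## 4 Importances derived from Extra-Trees with any K

When $K>1$, the trees depend on the output. Let $\Phi$ be the standard normal distribution function and $Z=(\Phi(X_j))_{j\in W}$. Write $m_B(z_B)=E[Y|Z_B=z_B]$ and $f=m_W$. In classification, $Y$ is coded as a unit vector, so that $f$ is the vector of class probabilities.

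**Smoothness.** Each $X_j$, $j\in W$, is standard normal. The density $g$ of $Z$ is positive on $[0,1]^r$, and $g$ and $f$ are $C^2$ on $[0,1]^r$. In regression, $Y-f(Z)$ is sub-Gaussian given $Z$, uniformly in $Z$. In classification, the class probabilities are positive on $[0,1]^r$.

Other means and variances are allowed, since the algorithm commutes with affine changes of each input.

**Genericity.** One of the following holds.

* **(a)** $f(z)=f_0(z)+\sum_{j\in W}\beta_jz_j$, where $f_0$ is any $C^2$ function and $\beta$ avoids a Lebesgue-null set determined by $f_0$ and $g$. In classification, the $\beta_j$ range over vectors with zero sum.
* **(b)** $f$ and $g$ are real-analytic near $[0,1]^r$, and $f$ depends exactly on a nonempty set $S$ of variables. For every $B\subset W$ not containing $S$, every $j\in W\setminus B$ and $e\in\{0,1\}$, the function $m_{B\cup\{j\}}(z_B,e)-m_B(z_B)$ is not identically zero.

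Condition (a) covers almost every smooth model. Condition (b) can be checked directly. It also allows variables outside $S$, which are informative only through their dependence on the others.

**Theorem 2.** *Assume smoothness and genericity. For every $K\in\{1,\dots,p\}$ and every $j$, in asymptotic conditions,*

$$Imp(X_j)\to Sh_j\quad\text{in probability}.$$

*Proof.* See Appendix C.

Intuitively, the first cut-points $u$ lie far in the tails, where the impurity decrease is roughly $e^{-u^2/2}$. The candidate nearest to the centre therefore wins, whatever the strength of its effect. Winning shortens the range of a variable and makes it more likely to win again. One variable pulls ahead, reaches the bulk of the data, and is split very finely before the next one arrives. Its many binary splits act as one exhaustive split. Since the competition treats all variables of $W$ alike, they arrive in uniformly random order.

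Following Kohavi and John (1997) and Louppe et al. (2013), call $X_j$ *irrelevant* if $G(Y;X_j|B)=0$ for all $B$.

**Corollary 3.** *Under the assumptions of Theorem 2, the limiting importance of a variable is zero if and only if it is irrelevant. The limit depends neither on $K$ nor on the number of noise variables.*

*Proof.* See Appendix D.

For multiway trees with $K>1$, these properties can all fail (Louppe et al., 2013).

## 5 Fully developed trees

The upper bound in (3) only prevents the trees from fitting the residual impurity.

**Proposition 4.** *In Theorem 1 or 2, remove the upper bound in (3), so that trees may be fully developed. Each importance is then at least its stated limit minus $o_P(1)$, and the excesses add up to at most $i(Y|X_V)+o_P(1)$. In particular, the limits are unchanged when $Y$ is a function of the inputs.*

*Proof.* See Appendix D.

## 6 Illustration

Let $U_1,U_2$ be jointly Gaussian with unit variances and correlation $0.9$. Let $Y$ be $U_1$ plus independent noise. With the variance as impurity, $v(\{1\})=v(\{1,2\})=1$ and $v(\{2\})=0.81$. For $K=1$, Theorem 1 gives the following limits.

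| Inputs given to the forest | $Imp(X_1)$ | $Imp(X_2)$ |
|---|---|---|
| $(U_1,U_2)$ | 0.595 | 0.405 |
| $(U_1^3,U_2)$ | 0.19 | 0.81 |
| $(U_1,U_2^3)$ | 1 | 0 |

Cubing the variable that generates the output places it below its proxy.

Next take Gaussian marginals, $g(z)=1+\theta(2z_1-1)(2z_2-1)$ with $0<|\theta|<1$, and $f(z)=z_1$. Then $m_{\{2\}}(z_2)=\frac12+\frac\theta6(2z_2-1)$, so condition (b) holds with $S=\{1\}$. A tree with exhaustive splits and $K=2$ would select $X_1$ first and give nothing to $X_2$. By Theorem 2, Extra-Trees give $X_2$ the limit $v(\{2\})/2=\theta^2/216$, for both $K=1$ and $K=2$.

## 7 Conclusions

Under the conditions above, the decomposition found by Louppe et al. for an idealized forest is also the limit of a practical algorithm with continuous inputs, binary splits and guided variable selection.

The results have limitations. We prove no rate. The large parameter in the proofs is $\sqrt{2\ln N}$, which is only about $5.3$ for $N=10^6$, so masking should still be expected at ordinary sample sizes. For $K>1$, our assumptions exclude unbounded regression functions and correlated jointly Gaussian inputs, whose copula density is unbounded. Bootstrap sampling and optimized cut-points are not covered.

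## A Notations, and reduction to a single branch

Throughout, $R=\sqrt{2\ln N}$ and $q=\lfloor R^{0.85}\rfloor$. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

Let $\psi(y)=|y|^2$ for the variance and the Gini index, and $\psi(y)=\sum_ky_k\ln y_k$ for the entropy. An impurity decrease is the weighted average of $\psi$ at the output means of the two children, minus $\psi$ at the mean of the parent. Nodes are identified with boxes, whose sides may be unbounded.

### A.1 Typical samples

Let $N_A$ be the number of observations in a box $A$. Let $\bar Y_A$ and $\bar f_A$ be the averages of $Y$ and of $E[Y|X]$ over them. W.h.p., for all boxes,

$$|N_A/N-P(A)|\le C\big(R\sqrt{P(A)/N}+R^2/N\big).\tag{4}$$

If $E[Y|X]$ is bounded and the residuals are sub-Gaussian, then also

$$|\bar Y_A-\bar f_A|+|\bar f_A-E[Y|A]|\le CR/\sqrt{N_A}.\tag{5}$$

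These bounds are standard. For (4) and the second term of (5), apply Bernstein's inequality to the $N^{O(1)}$ boxes with ends at marginal quantiles of order $k/N$, and bracket every box by two of them. For the first term of (5), condition on the inputs and take a union bound over the at most $(N+1)^{2p}$ subsets of the sample cut out by boxes.

Moreover, w.h.p. all observations satisfy $|U_j|\le CR$ in Theorem 1, and $|X_j|\le R$ for $j\in W$ in Theorem 2. We fix an arbitrary sequence of *typical* samples, meaning samples that satisfy whichever of these bounds apply.

Let $(X,Y)$ be a fresh observation, and let $A_0\supseteq\dots\supseteq A_q$ be the nodes that it visits in a random tree. Probabilities now refer to this observation and to the tree. There are at most $2^s$ possible nodes at step $s$. Hence, with probability at least $1-(q+1)/R^2$,

$$P(A_s)\ge2^{-s}R^{-2}\ge e^{-o(R)}\qquad\text{for all }s\le q.\tag{6}$$

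By (4), the branch then does not stop before depth $q$.

In Appendices B and C we follow the branch only while (6) holds. We also assume there that $|X_j|\le L_0$ for $j\in W$, and we let constants depend on $L_0$. Letting $L_0\to\infty$ afterwards removes this restriction.

### A.2 Branches that process one variable at a time

Let $J_j$ be the importance of $X_j$ in the first $q$ levels of a tree, with node weights and impurities evaluated under $P$.

For $L\ge1$, call a split on $j\in W$ *inactive* if its cut-point satisfies $|u|\ge L$, or if side $j$ of the node has length at most $1/L$.

Conditioning on the noise variables turns any tree into a tree on $X_W$, without changing conditional means. In the next two proofs we may therefore take $p=r$.

**Lemma 5.** *Under $P$, the total weighted impurity decrease of the inactive splits is at most some $\varepsilon(L)$ that does not depend on the tree and tends to zero as $L\to\infty$.*

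*Proof.* Consider first the entropy, with $n_c$ classes. For a fixed set of splits in a fixed tree, write
$$F(P)=\sum_tP(t)I(Y;D_t|t),$$
where $D_t$ is the direction taken at $t$.

Suppose that $P=(1-\delta)P_0+\delta P_1$, and let $\Xi$ indicate the component. The chain rule gives

$$I(Y;D_t|t)-I(Y;D_t|t,\Xi)=I(\Xi;D_t|t)-I(\Xi;D_t|t,Y).$$

Each term on the right has weighted sum at most $H(\Xi)$ over the whole tree. Thus $|F(P)-F(P_0)|\le H(\Xi)+\delta\ln n_c$. Two laws at total variation distance $\delta$ have such decompositions with a common $P_0$. So $F$ is continuous in total variation, uniformly over trees and sets of splits.

It remains to treat a law whose density, for each class, is constant on the cells of a finite grid and zero outside. For large $L$, a split with $|u|\ge L$ has zero decrease. So does a split on a side contained in one grid interval. All other inactive nodes lie within $1/L$ of a grid hyperplane. Their total decrease is at most $\ln n_c$ times the probability of this neighbourhood, which tends to zero.

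For the variance, $F$ is the squared norm of an orthogonal projection of $E[Y|X]$. By truncation and scaling, we may assume that this function has values in $[0,1]$. Pinsker's inequality then bounds $F$ by its entropy counterpart for a binary output with the same conditional mean. The Gini index is a sum of variances. ∎

Let $\alpha_j$ be the first $s$ at which $A_s$ is split on $j$ with $|u|<L$. Let $\omega_j$ be the first $s$ at which side $j$ of $A_s$ has length at most $1/L$. The branch is *$L$-sequential in the order $\Pi$* if $\omega_{\Pi(k)}\le\alpha_{\Pi(k+1)}$ for all $k<r$ and $\omega_{\Pi(r)}\le q$.

**Lemma 6.** *Suppose that, for every $L$, the branch can be coupled with an ordering $\Pi$ of law $\nu$, independent of $X$, so that w.h.p. it is $L$-sequential in the order $\Pi$. Then $EJ_j\to\phi_j(\nu)$.*

*Proof.* The means $M_s=E[Y|A_s]$ form a martingale for the filtration generated by the tree and $A_s$. The conditional expectation of $\psi(M_{s+1})-\psi(M_s)$ is the impurity decrease at $A_s$ under $P$.

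Let $\zeta$ be the first time $\alpha_k$ such that $\alpha_l<\alpha_k<\omega_l$ for some $l$, or the end of the branch if there is none. Define the stopping times $\tau=\alpha_j\wedge\zeta$ and $\tau'=(\alpha_j\vee\omega_j)\wedge\zeta$. In $[\tau,\tau')$, every split on a variable other than $j$ is inactive. Therefore

$$E\psi(M_{\tau'})-E\psi(M_\tau)\le EJ_j+\varepsilon(L).\tag{7}$$

Say that a box has type $B$ if its sides in $B$ have length at most $1/L$ and its other sides contain $(-L,L)$. If the branch is sequential and $X\in(-L,L)^r$, then $A_\tau$ has type $B_j(\Pi)$ and $A_{\tau'}$ has type $B_j(\Pi)\cup\{j\}$.

Take any family of disjoint boxes $A$ of type $B$. The cylinders $\tilde A$ obtained by replacing the sides outside $B$ with $\mathbb R$ are still disjoint. By the Cauchy–Schwarz inequality,

$$\sum_AP(A)\big|E[Y|A]-E[Y|\tilde A]\big|=\sum_A\big|E\big[(Y-E[Y|\tilde A])1_{\tilde A\setminus A}\big]\big|\le\|Y\|_2\,P\big(X\notin(-L,L)^r\big)^{1/2}.$$

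On the union of the cylinders, $E[Y|\tilde A]$ approaches $E[Y|X_B]$ in $L^1$ as $L\to\infty$, uniformly over such families. To see this, approximate $E[Y|X_B]$ in $L^1$ by a uniformly continuous function.

Given the tree, the possible nodes at a stopping time are disjoint. Hence, as $N\to\infty$ and then $L\to\infty$, the means $M_\tau$ and $M_{\tau'}$ approach $E[Y|X_B]$ and $E[Y|X_{B\cup\{j\}}]$ in probability, with $B=B_j(\Pi)$.

The variables in (7) are uniformly integrable, being bounded or dominated by conditional expectations of $|Y|^2$. As $\Pi$ is independent of $X$, we obtain $\liminf EJ_j\ge\phi_j(\nu)$. Since $\sum_jJ_j\le v(V)=\sum_j\phi_j(\nu)$, convergence follows. ∎

**Lemma 7.** *If $EJ_j\to\phi_j(\nu)$ for all $j$ along every sequence of typical samples, then $Imp(X_j)\to\phi_j(\nu)$ in probability in asymptotic conditions.*

*Proof.* Suppose first that $Y$ is bounded. The quantity $P(A)\psi(E[Y|A])$ is a Hölder function of $(P(A),E[Y1_A])$. By (4) and (5), its empirical version differs from it by $O(N^{-c})$, uniformly over boxes. The first $q$ levels contain $N^{o(1)}$ nodes. Their empirical importance is thus $J_j+o_P(1)$, uniformly over trees.

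The importances in a tree add up to $\sum_A(N_A/N)\psi(\bar Y_A)-\psi(\bar Y)$, where $A$ runs over at most $N^{1-\epsilon}$ leaves. By (5),
$$\sum_A(N_A/N)|\bar Y_A-\bar f_A|^2\le CR^2N^{-\epsilon}.$$
We may therefore replace $\bar Y_A$ by $\bar f_A$. Jensen's inequality then bounds the total by $v(V)+o_P(1)$, again uniformly over trees.

Both conclusions extend to square-integrable $Y$ by truncation. Indeed, for a fixed tree, the square root of any sum of weighted variance decreases is a seminorm of $Y$. It is dominated by the corresponding empirical or population $L^2$ norm.

Deeper levels contribute nonnegative amounts, and $0\le J_j\le v(V)$. Averaging over trees gives

$$Imp(X_j)\ge\phi_j(\nu)-o_P(1).\tag{8}$$

Together with the bound on the total, this proves the lemma. ∎

### A.3 Cutting an interval at random

Consider an interval that extends by $d_0^-$ and $d_0^+$ on either side of a marked point. Repeatedly cut it at a uniform position and keep the part containing the point. After $n$ cuts, write $\lambda_n=d_n^-+d_n^+$ and $d_n=\min(d_n^-,d_n^+)$.

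**Lemma 8.** *The process $\Gamma_n=\ln(d_0^-d_0^+)-\ln(d_n^-d_n^+)$ is a random walk with standard exponential steps. With probability at least $1-4\delta$, for all $n$, both $\ln\lambda_n$ and $\ln d_n$ equal*

$$\ln\lambda_0-\Gamma_n/2+O(\ln(n+2)).$$

*The constant depends only on $\delta$ and on a bound for $\lambda_0/d_0$.*

*Proof.* Whichever distance is cut, it is multiplied by a uniform variable independent of the past. This gives the first claim.

The $k$-th cut falls within $\delta\lambda_{k-1}/k^2$ of the marked point with probability at most $2\delta/k^2$. If this never happens, then $\lambda_n/d_n\le\max(\lambda_0/d_0,n^2/\delta)$. The second claim follows from $d_n\le(d_n^-d_n^+)^{1/2}\le\lambda_n$. ∎

## B Proof of Theorem 1

*Proof.* We first compare ranges with sides. On the scale of $U$, the marginal densities are bounded, so each side of $A_s$ in $W$ has length at least $cP(A_s)$. Fix a small $c_1>0$ and call $[-c_1R,c_1R]$ the *core*.

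Let $I$ be an interval of length $N^{-1/4}$ contained in both the core and side $j$. Restrict the other coordinates in $W$ to within distance 1 of the fresh observation. The lower bound on the density then gives

$$P(A_s\cap\{U_j\in I\})\ge cP(A_s)^rN^{-1/4}e^{-Cc_1^2R^2}\ge N^{-1/2}.$$

By (4), this set contains an observation. On the scale of $X_j$, the range therefore covers the part of side $j$ inside the core, up to errors $N^{-c}$ at its ends. That part has length at least $N^{-o(1)}$.

On this scale, the core has length of order $R^{\gamma_j}$ and the range has length at most $CR^{\gamma_j}$. An end of a side that lies outside the core is thus brought inside with probability at least $c$ at each step. All $2r$ ends are inside after $T_0=O_P(1)$ steps.

A cut falls within a fraction $\delta$ of the range from $X_j$ with probability at most $2\delta$. So at time $T_0$, the two distances from $X_j$ to the ends of its side satisfy $\ln d_j^\pm=\gamma_j\ln R+O_P(1)$.

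After $T_0$, each cut-point is uniform on the side up to an error $N^{-c}$ in total variation. Until depth $q$, we may thus couple the sides w.h.p. with independent cutting processes as in Lemma 8.

Generate the choices of variables by independent Poisson clocks of rate one. The walks $\Gamma^{(j)}(t)$ of Lemma 8 become i.i.d. compound Poisson processes with mean $t$ and variance $2t$. They are independent of $X$.

Let $\tau_j^\pm$ be the time at which $\Gamma^{(j)}$ first exceeds $2\gamma_j\ln R\pm(\ln R)^{1/4}$. Only $O_P(\ln R)=o(q)$ steps occur by these times, so the error in Lemma 8 is $O_P(\ln\ln R)$. W.h.p., no cut on $j$ falls in $(-L,L)$ before $\tau_j^-$, and side $j$ is shorter than $1/L$ at $\tau_j^+$.

By the central limit theorem for first passage times,

$$\tau_j^\pm=2\gamma_j\ln R+2\sqrt{\gamma_j\ln R}\,\big(\xi_j+o_P(1)\big),$$

where the $\xi_j$ are independent, asymptotically standard normal, and the same for both signs. The intervals $[\tau_j^-,\tau_j^+]$ are therefore disjoint w.h.p. They are sorted by $\gamma_j$, and are exchangeable among equal values of $\gamma_j$. Lemmas 6 and 7 conclude the proof. ∎

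## C Proof of Theorem 2

The case $K=1$ follows from Theorem 1, so let $K\ge2$. In case (a), put $S=W$.

Sections C.1 and C.2 show that the comparison between candidates depends on the output only through a small error. Section C.3 studies the competition without this error. Sections C.4 and C.5 deduce that the branch is sequential in a uniform order.

We begin with the ranges. Let $h_j$ be the smaller of 1 and the length of side $j$ of $A_s$. Since this side contains $X_j\in[-L_0,L_0]$, its length on the scale of $Z$ lies between $ch_j$ and $h_j$. By (6),

$$0\le\ln(1/h_j)\le s+2\ln R.\tag{9}$$

Take an interval $I$ of length $e^{-R/2}$ contained in side $j$ and in $[-R+1,R-1]$. As $g$ is bounded above and below,
$$P(A_s\cap\{X_j\in I\})\ge cP(A_s)P(X_j\in I)\ge e^{R/2-o(R)}/N.$$
With (4), this gives the following fact.

**(Range)** *The range of $X_j$ lies in $[-R,R]$. It covers the part of side $j$ in $[-R+1,R-1]$ up to $e^{-R/2}$ at each end. In particular, its length is at least $h_j/2$.*

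### C.1 Contrasts are not too small

The *contrast* $D$ of a candidate split is the difference between the population means of $Y$ in its two children. Call a node *finished* if all its sides in $S$ have length at most $2/R$ on the scale of $Z$.

**Lemma 9.** *Every candidate split on $j\in W$ satisfies $|D|\le Ch_j$. W.h.p., all such candidates at unfinished nodes of the branch also satisfy $|D|\ge R^{-C}h_j$.*

*Proof.* On the scale of $Z$, write the node as $\prod_l[a_l,b_l]$ and the cut-point as $w$. With coordinatewise products, the mean of $Y$ on the box is

$$\mu(a,b)=\frac{\int_{[0,1]^r}(fg)(a+t(b-a))\,dt}{\int_{[0,1]^r}g(a+t(b-a))\,dt}.$$

This function is $C^2$ on $[0,1]^{2r}$ and is symmetric in $a_j$ and $b_j$. So $D$ is a $C^2$ function of $(a,b,w)\in[0,1]^{2r+1}$ that vanishes when $a_j=b_j$. Consequently

$$D=(b_j-a_j)\,\kappa_j(a,b,w),$$

where $\kappa_j$ is Lipschitz, and analytic in case (b). This proves the upper bound.

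*Step 1: sublevel sets.* A *pattern* substitutes:

* $0$ or $z_l$ for some of the $a_l$;
* $z_l$ or $1$ for some of the $b_l$;
* possibly $0$, $z_j$ or $1$ for $w$.

Let $B$ be the set of $l$ for which both $a_l$ and $b_l$ become $z_l$. We require that $S\not\subseteq B$, and that $w$ becomes $z_j$ if $j\in B$.

A pattern turns $\kappa_j$ into a function $\kappa^*$ of $z$ and of the arguments left free. We claim that, on the set where $a\le z\le b$ and $a_j\le w\le b_j$,

$$\mathrm{Leb}\{|\kappa^*|<\eta\}\le C\eta^c.\tag{10}$$

In case (a), the first coordinate of $\kappa^*$ is affine in the first coordinate of $\beta_j$. Its slope is the contrast of $Z_j$ divided by $b_j-a_j$. This slope is at least $c$, because $g$ is bounded above and below. So $|\kappa^*|^{-1/2}$ has a uniformly bounded integral over any bounded set of $\beta$. By Fubini's theorem, for almost every $\beta$ it is integrable in its own arguments, and Markov's inequality gives (10). There are finitely many patterns, and this defines the null set in (a).

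In case (b), we use the sublevel estimate for analytic functions: (10) holds for any function that is real-analytic near a compact cube and not identically zero. This follows from compactness and the one-dimensional sublevel lemma, since near each point some directional derivative of finite order does not vanish (see Carbery et al., 1999).

To see that $\kappa^*\not\equiv0$, choose the free arguments and the $z_l\in\{0,1\}$, $l\notin B$, so that $[a_l,b_l]=[0,1]$ for all $l\notin B$.

* If $j\notin B$, we can also take $w=e\in\{0,1\}$. Then $\kappa^*=\pm\big(m_{B\cup\{j\}}(z_B,e)-m_B(z_B)\big)$, which is not identically zero by (b).
* If $j\in B$, then $\kappa^*=\frac12\partial_jm_B$. If this vanished identically, we would have $m_B=m_{B\setminus\{j\}}$, contradicting (b) for $B\setminus\{j\}$.

*Step 2: random cut-points.* Let $R^{-C}\le\varepsilon\le1/R$. Call a drawn cut-point $u$ on variable $l$ *$\varepsilon$-free* if $\Phi(u)$ is at distance at least $\varepsilon$ from $\{0,Z_l,1\}$.

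In that case $\Phi'(u)\ge c\varepsilon$, and by (Range) the range has length at least $\varepsilon$. Given $X$ and the past, the density of $\Phi(u)$ on free values is thus at most $C\varepsilon^{-2}$.

At most $pq\le C/\varepsilon$ cut-points are drawn along the branch, and a pattern has at most $2r+1$ free arguments. By (10) and a union bound, there is a constant $M\ge1$ with the following property. W.h.p., $|\kappa^*|\ge\varepsilon^M$ for every pattern, when $z=Z$ and the free arguments are distinct $\varepsilon$-free draws satisfying the order constraints.

*Step 3: rounding.* Apply Step 2 to $\varepsilon_0=1/R$ and $\varepsilon_{k+1}=\varepsilon_k^{M+1}$, for $k\le2r+1$.

Consider a candidate at an unfinished node. Each of its $2r+1$ arguments has a distance to the corresponding set $\{0,Z_l,1\}$. For some $k\le2r+1$, none of these distances lies in $[\varepsilon_{k+1},\varepsilon_k)$.

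Round the arguments whose distance is below $\varepsilon_{k+1}$. This preserves their order and gives a pattern, in which $S\not\subseteq B$ because the node is unfinished. The other arguments are $\varepsilon_k$-free draws. Hence

$$|\kappa_j|\ge\varepsilon_k^M-C\varepsilon_{k+1}\ge R^{-C}.\qquad∎$$

### C.2 The cost of a candidate

Define the *cost* of a candidate as $-2\ln\Delta i$, so that the least cost wins.

At finished nodes we change the rule. A candidate $j\in W$ with cut-point $u$ is given the cost $u^2+4\ln(1/h_j)$, and noise variables are given infinite cost. On a finished node $f$ varies by $O(1/R)$, so this changes each $J_j$ by $o(1)$. It suffices to study the modified tree.

**Lemma 10.** *W.h.p., at all steps $s<q$, every candidate $j\in W$ with $|u|\le R-1$ has cost*

$$u^2+4\ln(1/h_j)+O(\ln R),\tag{11}$$

*and every other candidate has cost at least $(R-1)^2-C$.*

*Proof.* Only unfinished nodes $A$ need a proof. Let $\chi$ be the smaller of the conditional probabilities of the two children. Let $\hat\chi$ and $\hat D$ be the empirical versions of $\chi$ and $D$.

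For all three impurities, $\Delta i$ is within constant factors of $\hat\chi|\hat D|^2$. For the entropy, this follows from Pinsker's inequality and the chi-square bound on the Kullback–Leibler divergence, since the class frequencies in $A$ are bounded below by (5).

For $j\in W$, $\chi$ is within constant factors of $\min(w-a_j,b_j-w)/(b_j-a_j)$. Thus $\chi\le Ce^{-u^2/2}$. Indeed, if $h_j=1$ the denominator is at least $c$, and otherwise $|u|\le L_0+1$.

W.h.p., no draw falls within a fraction $R^{-2}$ of the range from either end of it. By (Range), this gives $\chi\ge cR^{-2}e^{-u^2/2}$.

Suppose that $|u|\le R-1$. Lemma 9, (6) and (9) give $NP(A)\chi|D|^2\ge e^{R-o(R)}$. By (4) and (5), $\hat\chi$ and $|\hat D|$ are then within constant factors of $\chi$ and $|D|$. This proves (11).

For any candidate, (4) and (5) give $\Delta i\le C(\chi|D|^2+R^2/N_A)$, where $R^2/N_A\le e^{o(R)}/N$. For a noise variable, $D=0$. For $j\in W$ with $|u|>R-1$, we have $\chi\le Ce^{-(R-1)^2/2}$. This proves the second claim. ∎

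### C.3 The limiting competition

Consider the following Markov chain. Each $j\in W$ has an interval $(-d_j^-,d_j^+)$ of length $\lambda_j$, initially $(-1,1)$. At each step, a uniform $K$-subset of $V$ is drawn. Each of its members in $W$ draws a uniform point $\xi_j$ in its interval. The smallest $|\xi_j|$ wins. The interval of the winner is cut at $\xi_j$, and the part containing 0 is kept. Nothing happens if no candidate is in $W$.

Put

$$\ell=\min(r,\,p-K+1),\qquad\rho_k=\binom{p-k}{K-1}\Big/\binom pK.$$

In a fixed list of the variables, $\rho_k$ is the probability that the $k$-th one is the first candidate. Since $K\ge2$, we have $\rho_1>\dots>\rho_\ell>\rho_{\ell+1}\ge0$.

**Lemma 11.** *Almost surely, there are distinct leaders $\pi_1,\dots,\pi_\ell\in W$ with the following properties. From some step on, the winner is the first leader among the candidates, and no other interval is cut. Moreover, $s^{-1}\ln\lambda_{\pi_k}(s)\to-\rho_k/2$.*

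Markov descriptions of a branch appear for midpoint splits in Mei et al. (2026) and Soonaye et al. (2026). The last step below, from a positive chance of a permanent lead to an almost sure one, is customary for reinforced processes (see Pemantle, 2007).

*Proof.* Let $\tilde\lambda_j$ be the smaller of $\lambda_j$ and the $\ell$-th smallest length. Put $d_j=\min(d_j^-,d_j^+)$ and $Q=\max_j\tilde\lambda_j/d_j$.

*Step 1: a move available from every state.* Relabel $W$ by increasing length, and fix $\delta_1,\dots,\delta_\ell\in(0,1/4]$. Here $\lambda_k$ denotes the length before the move.

For $k=1,\dots,\ell$ in turn, and for each distance $d_k^\pm$ exceeding $\delta_k\lambda_k$, require one step of the following kind:

* the candidates are $k$ and $K-1$ variables with larger labels;
* $\xi_k$ falls on that side of 0, with $\delta_k\lambda_k/2\le|\xi_k|\le\delta_k\lambda_k$;
* all other draws have modulus larger than $\delta_k\lambda_k$.

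The competing intervals have length at least $\lambda_k$, so each meets the last requirement with probability at least $1/2$. The move takes at most $2\ell$ steps. Its probability is bounded below in terms of $p$ and the $\delta_k$ only.

After the move, each $k\le\ell$ has length in $[\delta_k\lambda_k/2,\,2\delta_k\lambda_k]$. The ratio of this length to the new $d_k$ is at most $\max(4,Q)$.

*Step 2: $Q$ does not tend to infinity.* With all $\delta_k=1/4$, the move divides every $\tilde\lambda_j$ by at least two. These quantities never increase, so for $s'\le s$,

$$E[\tilde\lambda_j(s)^{1/2}\mid\text{past at }s']\le Ce^{-c(s-s')}\tilde\lambda_j(s')^{1/2}.$$

The distance $d_j(s)$ equals either 1 or $|\xi_j(s')|$ for some $s'<s$. A uniform draw satisfies $E(\lambda_j/|\xi_j|)^{1/2}\le3$. Summing over $s'$ gives

$$E\big(\tilde\lambda_j(s)/d_j(s)\big)^{1/2}\le\sqrt2+\sum_{s'<s}Ce^{-c(s-s')}\le C.$$

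By Fatou's lemma, $\liminf_sQ(s)<\infty$ almost surely.

*Step 3: a permanent lead.* From a state with $Q\le M$, perform the move with $\delta_k=\delta^{\ell+1-k}$ and reset the time to zero. Then $\lambda_k/\lambda_l\le4\delta$ whenever $k\le\ell$ and $k<l\le r$.

Using the same randomness, run a second chain in which the candidate of $W$ with the smallest label always wins. There, each interval $k\le\ell$ is cut as in Lemma 8, at times that form a Bernoulli process of rate $\rho_k$. The other intervals are never cut, and have $\rho_k=0$.

Let $6\eta=\min_{k\le\ell}(\rho_k-\rho_{k+1})$. By Lemma 8 and the law of large numbers, with probability at least $3/4$,

$$\big|\ln(\lambda_k(s)/\lambda_k(0))+\rho_ks/2\big|\le\eta s+C_M\qquad\text{for all }k\in W\text{ and all }s.$$

The constant $C_M$ does not depend on $\delta$. With probability at least $3/4$, all draws also satisfy $|\xi_l(s)|\ge c\lambda_l(s)/(s+1)^2$.

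On both events, for candidates $k\le\ell$ and $l>k$ in $W$,

$$|\xi_k(s)|\le\lambda_k(s)\le4\delta e^{2C_M-\eta s}\lambda_l(s)<|\xi_l(s)|,$$

provided $\delta$ is small enough in terms of $M$. The two chains then coincide forever. The second chain has the stated limits almost surely, by Lemma 8.

The event in the lemma therefore has conditional probability at least $c(M)>0$ whenever $Q(s)\le M$. By Lévy's zero–one law, this conditional probability converges to the indicator of the event. By Step 2, the limit is almost surely positive. ∎

### C.4 The leaders arrive one at a time

Let $s^*=\lceil3\ln R/\rho_\ell\rceil$. We couple the branch with the chain until step $s^*$, using the same candidate sets. Interval $j$ of the chain is placed at $X_j+R(-d_j^-,d_j^+)$. The chain is independent of $X$, and its law does not depend on $N$.

Suppose that $j$ has so far received the same cuts in both processes. By (Range), its range and its interval differ by at most $e^{-R/2}$ at an end that is a cut-point in $[-R+1,R-1]$. At any other end they differ by $O(1)$, and both then have length at least $R/2$. The two draws can thus be made equal except with probability $O(1/R)$. W.h.p., none of these couplings fails before $s^*$.

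Rank the leaders in their order, and put the other variables of $W$ after them. By Lemma 11 and the Borel–Cantelli lemma, the chain has an almost surely finite time $T_1$ such that, for $s\ge T_1$:

* the first leader among the candidates wins;
* every draw satisfies $|\xi_l|\ge\lambda_l/s^2$;
* every leader has length at most $1/2$, and at most $\lambda_l/(2s^2)$ for each $l$ ranked after it.

The finitely many draws before $T_1$ have distinct moduli in $(0,1)$. By Lemma 10, both processes select the same winners in these steps w.h.p.

Let $H_k=(\ln R)^{3k}$, and let $\sigma_k$ be the first step at which $R\lambda_{\pi_k}\le H_k$. Lemma 11 gives $\sigma_k/\ln R\to2/\rho_k$. With $\sigma_{\ell+1}=s^*$, the gaps $\sigma_{k+1}-\sigma_k$ are thus of order $\ln R$. Call $\pi_k$ *distant* before $\sigma_k$. The other variables of $W$ are distant throughout.

We claim that, for $T_1\le s<s^*$, a distant variable is split in the tree exactly when it wins in the chain. Assume this up to step $s$. If some candidate is in $W$, then some candidate is a leader, because either $\ell=r$ or $p-\ell=K-1$. Let $\pi_k$ be the first such leader.

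* Suppose that $s<\sigma_k$. Any other candidate $l\in W$ is distant, and its cut-point satisfies $|u_l-X_l|\ge H_1/s^2\ge c\ln R$. The corresponding distance for $\pi_k$ is at most half as large, and at most $R/2$. By Lemma 10, $\pi_k$ wins.
* Suppose that $s\ge\sigma_k$. By (9) and (11), $\pi_k$ has cost at most $2H_k^2$. Any distant candidate $l$ satisfies $|u_l-X_l|\ge H_{k+1}/s^2\ge cH_k\ln R$. So $\pi_k$ beats all distant candidates and all noise variables.

This proves the claim by induction. In particular, no distant variable is split in $(-L,L)$.

Call a draw *central* if it lies in the middle half of the range. A split at a central draw multiplies the length of the range by at most $3/4$.

Between $\sigma_k$ and $\sigma_{k+1}$, the variable $\pi_k$ wins whenever it is the first leader among the candidates. For any fixed list of leaders, the steps at which its $k$-th member is first and draws centrally form a Bernoulli process of rate $\rho_k/2$. There are finitely many lists, and w.h.p. $[\sigma_k,\sigma_{k+1})$ contains a deterministic interval of length $c\ln R$. So $\pi_k$ is split centrally at least $c\ln R$ times in this period.

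By (Range), its side is shorter than $1/L$ at $\sigma_{k+1}$. Hence, w.h.p.,

$$\sigma_k\le\alpha_{\pi_k}\quad\text{and}\quad\omega_{\pi_k}\le\sigma_{k+1}\qquad(k\le\ell).\tag{12}$$

### C.5 The remaining variables

If $\ell=r$, no variable remains, and we go directly to Step 3. Otherwise $p-\ell=K-1$, so every candidate set contains a leader.

Put $\Theta=R^{0.43}$. After $s^*$, the leaders have sides of length at most 1. By (9) and (11), their costs are at most $4q+O(\ln R)\le\Theta^2/4$.

At step $s^*$, each remaining variable $j$ has two ends, at distances $Rd_j^\pm$ from $X_j$ in the chain. Here $d_j^\pm$ are the final values in the chain. They are almost surely positive, so we may assume that they exceed a constant $c$, at an arbitrarily small cost in probability.

We use the following terms.

* An end is *long* until it is next cut.
* A variable is *waiting* if it has a long end.
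* A variable is *settled* if its side has length at most $\exp(-R^{0.4})$.

A waiting variable can win only if it draws within $\Theta$ of $X_j$. This has probability $O(\Theta/R)$ per step. Its range has length $(1+o(1))R\Lambda_j$, where $\Lambda_j$ is the sum of the $d_j^\pm$ over its long ends.

*Step 1: short sides settle quickly.* We show that a variable $j\in W$ whose side has length at most $\Theta$ settles within $R^{0.45}$ steps w.h.p.

Suppose that an end of its side is at distance more than 1 from $X_j$. With probability at least $c/\Theta$, variable $j$ is a candidate, it draws towards that end within distance 1 of $X_j$, and all other draws are central. Its cost is then $O(\ln R)$, and there are two possibilities.

* Variable $j$ wins. This happens at most twice.
* Another variable $l\in W$ wins. By Lemma 10 it has $h_l\ge R^{-C}$, and it is split centrally. Ranges start below $2R$, so this happens at most $O(\ln R)$ times.

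Both ends are thus within distance 1 of $X_j$ after $O_P(\Theta\ln R)$ steps.

From then on, with probability at least $c$, variable $j$ is a candidate and all draws are central. If $j$ is not yet settled, its cost is at most $5R^{0.4}$. The winner $l$ then has $h_l\ge\exp(-2R^{0.4})$ and is split centrally. This can happen only $O(R^{0.4})$ times, which proves the claim.

The probability that any waiting variable is split during these steps is $O(R^{0.45}\Theta/R)=o(1)$. In particular, w.h.p. all leaders settle before any waiting variable is split.

*Step 2: the race between waiting variables.* Suppose that every variable of $W$ is settled or waiting. Let $\theta_s$ be the square root of the least cost among the settled candidates. On the event of Lemma 10,

$$R^{0.2}\le\theta_s\le\Theta/2.$$

We clip the cost so that these bounds always hold.

Say that a long end of $j$ is *hit* if $j$ is a candidate and draws towards that end, within distance $\theta_s$ of $X_j$. Given the past and $X$, this has probability

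$$(1+o(1))\frac{\bar\theta_s}{R\Lambda_j},\qquad\text{where }\ \bar\theta_s=E\big[\theta_s1\{j\text{ is a candidate}\}\mid\text{past},X\big].\tag{13}$$

The variable $\theta_s$ depends only on the settled candidates and their draws. Since the candidate set is uniform, $\bar\theta_s$ is the same for all waiting $j$. It is at least $R^{0.2}K/p$.

We discard two kinds of events before step $q$.

* A waiting variable draws in $(-L,L)$, or within $L_0+1$ of $X_j\pm\theta_s$. The total probability is $O(q/R)$.
* Two waiting variables both draw within $\Theta$ of their coordinates of $X$ at the same step. The total probability is $O(q\Theta^2/R^2)$.

Outside these events, Lemma 10 shows that a long end is cut exactly when it is hit. Moreover, no waiting variable is split in $(-L,L)$.

By (13), the next hit occurs within $O_P(R^{0.8})$ steps. Up to $o(1)$, it selects each long end with probability proportional to $1/\Lambda_j$, where $j$ is its variable. The factor $\bar\theta_s$, through which the output enters (13), cancels.

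When a variable loses its second long end, its side has length at most $\Theta$. By Step 1, it settles before another waiting variable is split, and the race resumes. There are at most $2r$ hits. All variables of $W$ are therefore settled after $O_P(R^{0.8})=o(q)$ steps.

*Step 3: the order is uniform.* Define $\Pi$ as follows.

1. Run the chain of Section C.3 and list its leaders.
2. Remove the long ends of the other variables one at a time, with probabilities proportional to the current values of $1/\Lambda_j$.
3. Append a variable to the list when it loses its second end.

This construction does not involve $X$ and is invariant under relabelling of $W$. So $\Pi$ is uniform and independent of $X$.

By (12) and Steps 1 and 2, the branch can be coupled with $\Pi$ so that w.h.p. it is $L$-sequential in that order. Lemma 6 gives $EJ_j\to Sh_j$ for the modified tree, and hence for the original one. Lemma 7 completes the proof of Theorem 2. ∎

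## D Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* The terms of (2) are nonnegative and their weights are positive. So $Sh_j=0$ exactly when $X_j$ is irrelevant. Moreover, $Sh_j$ is the random-order value for the uniform ordering of $W$, which involves neither $K$ nor the noise variables. ∎

*Proof of Proposition 4.* Inequality (8) was derived from the first $q$ levels alone, so it holds at any larger depth. The importances add up to at most the empirical impurity of the root. This converges in probability to $i(Y)=v(V)+i(Y|X_V)$. Since the stated limits add up to $v(V)$, the bound on the excesses follows. ∎
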